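# Last-Iterate Differential Privacy of Reversible Samplers without Convexity or Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy training algorithms usually publish only their last iterate. For convex problems, its privacy loss stays bounded however long the run. For non-convex losses or constraints, existing guarantees grow with the run, require the chain to have mixed, or become vacuous at low temperature. We show that reversibility can replace convexity. Take $n$ records, arbitrary losses with values in $[0,1]$ and an inverse temperature $\beta$. Started from the prior, the lazy Metropolis chain and the Langevin diffusion satisfy Gaussian differential privacy with parameter $30\beta\sqrt{1+\beta}/n$ at every time. The bound does not involve the dimension, the curvature, a smoothness constant or a mixing time. It follows from a general theorem on reversible chains, which also covers Gibbs samplers and Metropolis-adjusted noisy gradient descent on non-convex sets and submanifolds. A one-dimensional example shows that the rate $\beta^{3/2}/n$ is optimal. In the worst case, stopping before convergence therefore costs a factor of order exactly $\sqrt\beta$ over exact sampling.

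## 1 Introduction

### 1.1 Setting and motivation

The exponential mechanism (McSherry and Talwar, 2007) learns privately by drawing a model with density proportional to $\exp(-\beta F_S)$, where $F_S$ is the empirical risk on a dataset $S$. With $n$ records and bounded losses, its privacy loss is $O(\beta/n)$. This needs neither convexity nor a linear parameter space. The mechanism is thus used for Bayesian learning (Wang et al., 2015), for principal component analysis on the Stiefel manifold (Chaudhuri et al., 2013) and for manifold-valued statistics (Reimherr et al., 2021).

In practice, the draw comes from a Markov chain stopped after finitely many steps, whereas the privacy proof concerns its limit. On a non-convex problem, approaching the limit can take $e^{\Omega(\beta)}$ steps. Charging each step separately protects only short runs. This leaves an exponentially long range of times over which the chain has neither guarantee.

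For convex problems, privacy amplification by iteration closes this gap. Altschuler and Talwar (2022) prove that the privacy loss of the last iterate stops growing, and ask whether such a result can hold beyond convexity, possibly for a modified algorithm. We answer this question for reversible samplers, with no assumption on the shape of the loss.

### 1.2 Related work

Three lines of work bear on the question: amplification by iteration, private Markov chain Monte Carlo, and the stability of Langevin dynamics. Table 1 compares their privacy guarantees with ours.

Feldman et al. (2018) introduce amplification by iteration for contractive updates. Bounds uniform in time follow under strong convexity (Chourasia et al., 2021) and under convexity on a bounded convex set (Altschuler and Talwar, 2022). Asoodeh and Diaz (2023), Chien and Li (2025) and Bertazzi et al. (2025) allow non-convex losses. Their long-run bounds either deteriorate exponentially as the noise decreases or do not vanish as $n$ grows. For unadjusted DP-SGD, Annamalai (2024) constructs non-convex losses whose last iterate leaks as much as the whole trajectory.

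Guarantees for Markov chain Monte Carlo typically add the distance from stationarity to the privacy parameters (Wang et al., 2015; Bertazzi et al., 2025), or modify the chain to return an exact sample (Seeman et al., 2021). Ganesh et al. (2023) analyse the Langevin diffusion by composition at finite times and as an exponential mechanism in the limit. Private Riemannian optimisation also relies on composition (Han et al., 2024).

For the generalisation gap of Langevin dynamics with bounded losses, Li et al. (2020) prove a time-uniform bound of order $e^{O(\beta)}/n$. Harel et al. (2025) obtain $O(\sqrt{\beta/n})$ without mixing, from the monotonicity of relative entropy. They compare the output with the prior rather than with the output on an adjacent dataset, so their argument gives no privacy loss that vanishes with $n$.

Our key lemma has a precedent in stochastic thermodynamics, where entropy production bounds the ratio of squared response to variance (Dechant and Sasa, 2020; Koyuk and Seifert, 2020; Ptaszyński et al., 2024). Privacy needs exponential moments, and it must also handle a change of the stationary measure.

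**Table 1.** Privacy guarantees for the last iterate.

| Analysis | Domain | Losses | Guarantee for long runs |
|---|---|---|---|
| Composition | Euclidean or manifold | Lipschitz | grows as the square root of time |
| Chourasia et al. | convex | strongly convex, smooth | bounded |
| Altschuler and Talwar | convex, bounded | convex, smooth | bounded |
| Asoodeh and Diaz; Chien and Li | convex, bounded | non-convex | bounded, vacuous at low noise |
| Distance to stationarity | arbitrary | bounded | only after mixing |
| **Ours (reversible samplers)** | **arbitrary** | **bounded** | **order $\beta^{3/2}/n$ at all times** |

### 1.3 Contributions

To our knowledge, we give the first last-iterate guarantee for general non-convex losses that is uniform in time, of order $1/n$ and polynomial in $\beta$.

- **A privacy theorem for reversible chains.** Suppose that one record changes the stationary measure and the stationary flux by factors of at most $e^{\Delta}$. Suppose also that the initial log-density, relative to the stationary measure, has oscillation at most $H$. Then the lazy chain is $30\Delta\sqrt{1+H}$-GDP after any fixed number of steps (Theorem 7).
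- **Guarantees for standard samplers.** The theorem covers Metropolis chains, a minibatch variant, Gibbs samplers, Metropolis-adjusted noisy gradient descent and the Langevin diffusion (Corollary 8).
- **A matching lower bound.** The Langevin diffusion on the real line attains the rate $\beta^{3/2}/n$ (Theorem 10). Neither reversibility nor laziness can be dropped from the theorem.

Section 2 sets the notation and Section 3 describes the samplers. Sections 4 and 5 give the upper and lower bounds, and Section 6 discusses their limitations.

## 2 Background

### 2.1 Gibbs measures and reversible chains

**Gibbs measures.** Let $\Omega$ be a standard Borel space with a probability measure $\nu$, the prior. For a dataset $S=(z_1,\dots,z_n)$ and a measurable loss $\ell(x;z)\in[0,1]$, set

$$V_S(x):=\frac{\beta}{n}\sum_{i=1}^n\ell(x;z_i)\in[0,\beta],\qquad \pi_S:=e^{-V_S}\nu. \tag{1}$$

We do not normalise $\pi_S$.

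**Reversible chains.** Let $\pi$ be a finite measure and $M$ a kernel with $M(x,\Omega)\le1$. We read $M(x,dy)$ as the probability of proposing and accepting $y$. The *flux* is $c(dx,dy):=\pi(dx)M(x,dy)$, and $M$ is reversible if $c$ is symmetric. The associated lazy chain has transition operator

$$K:=I+L,\qquad Lf(x):=\frac12\int\bigl(f(y)-f(x)\bigr)M(x,dy). \tag{2}$$

For reversible $M$, the operator $K$ is Markov and self-adjoint on $L^2(\pi)$. One step therefore sends the law $u\pi$ to $(Ku)\pi$.

Functions are identified up to $\pi$-null sets, and $\operatorname{osc}g:=\operatorname{ess\,sup}g-\operatorname{ess\,inf}g$. Since $K$ averages, $\inf u\le Ku\le\sup u$.

**Langevin diffusion.** We consider two settings with smooth losses:

- $\Omega$ is a compact Riemannian manifold without boundary, $\nu$ is uniform and $A$ is the Laplace–Beltrami operator.
- $\Omega=\mathbb R^d$, $\nu=\mathcal N(0,I)$ and $A$ is the Ornstein–Uhlenbeck generator. Each loss has bounded first and second derivatives, of any size.

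The Langevin diffusion has generator $A-\nabla V_S\cdot\nabla$ and starts from $\nu$. In the second setting it is noisy gradient flow with weight decay,

$$dX_t=-\bigl(X_t+\nabla V_S(X_t)\bigr)dt+\sqrt2\,dB_t. \tag{3}$$

### 2.2 Differential privacy

**Threat model.** The adversary sees the final state and knows the algorithm, including its running time, which is chosen independently of the data. The initial state, the intermediate states and the internal randomness stay hidden. Two datasets are adjacent if they differ in one record.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. A *test* is a measurable map $\chi:\Omega\to[0,1]$.

**Definition 1 (GDP; Dong et al., 2022).** Two laws $P,P'$ are *$\mu$-close* if every test satisfies

$$\mathbb E_{P'}\chi\le\Phi\bigl(\Phi^{-1}(\mathbb E_P\chi)+\mu\bigr), \tag{4}$$

and likewise with $P$ and $P'$ exchanged. A mechanism is *$\mu$-GDP* if its output laws on adjacent datasets are $\mu$-close.

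If $P,P'$ are $\mu$-close, then $P'(E)\le e^{\varepsilon}P(E)+\delta$ for every event $E$ and every $\delta\in(0,1)$, where

$$\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}. \tag{5}$$

This is the usual conversion to $(\varepsilon,\delta)$-DP.

### 2.3 Limitations of existing approaches

1. **Composition protects the whole path.** It keeps charging while the chain sits in a local equilibrium, although the law of the current state barely moves.
2. **Contraction requires forgetting.** It offsets new leakage by the decay of old leakage. Between separate wells of the loss, this decay is exponentially slow.

Our analysis charges a step only to the extent that the chain is out of equilibrium. The initial condition bounds the total charge, so no rate of forgetting is needed.

## 3 Reversible Samplers on Arbitrary Domains

### 3.1 Structural properties

A sampler assigns a finite measure $\pi_S$ and a kernel $M_S$, with flux $c_S$, to each dataset. It starts from a law $p_0$ that does not depend on the data. We assume three properties, with constants $\Delta>0$ and $H\ge0$.

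- **(P1) Reversibility.** Each flux $c_S$ is symmetric.
- **(P2) Stability.** For adjacent $S,S'$, we have $\pi_{S'}=e^{-w}\pi_S$ and $c_{S'}=e^{\gamma}c_S$, with $|w(x)|\le\Delta$ and $|\gamma(x,y)|\le\Delta$.
- **(P3) Spread initialisation.** For every $S$, $p_0$ is equivalent to $\pi_S$ and $\operatorname{osc}\log(dp_0/d\pi_S)\le H$.

By (P1), we may take $\gamma$ symmetric. For the Gibbs measure (1) and $p_0=\nu$, property (P3) holds with $H=\beta$. The chain need not be irreducible.

### 3.2 Algorithm

> **Algorithm 1: lazy reversible sampler**
>
> 1. Draw $x_0\sim p_0$.
> 2. For $t=0,\dots,T-1$, toss a fair coin. On heads, attempt a move with $M_S(x_t,\cdot)$. On tails or on rejection, set $x_{t+1}=x_t$.
> 3. Return $x_T$.

**Unified template.** Table 2 lists four instances that target (1). Each flux is symmetric. The values of $\Delta$ follow because replacing a record changes one term, lying in $[0,\beta/n]$, of each sum over the data.

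**Table 2.** Samplers satisfying (P1) and (P2). Here $V=V_S$, and $Q$ is a data-independent Markov kernel that is reversible for $\nu$.

| Sampler | Flux $c_S(dx,dy)$ | $\Delta$ |
|---|---|---|
| Metropolis | $e^{-\max\{V(x),V(y)\}}\,\nu(dx)Q(x,dy)$ | $\beta/n$ |
| Minibatch Metropolis | $e^{-\frac\beta n\sum_i\max\{\ell(x;z_i),\ell(y;z_i)\}}\,\nu(dx)Q(x,dy)$ | $\beta/n$ |
| Random-scan Gibbs | $\frac1J\sum_{j=1}^J\frac{e^{-V(x)-V(y)}}{(Q_je^{-V})(x)}\,\nu(dx)Q_j(x,dy)$ | $3\beta/n$ |
| Metropolis–Hastings | $\min\{e^{-V(x)}q_S(x,y),e^{-V(y)}q_S(y,x)\}\,\nu(dx)\nu(dy)$ | $\beta/n+\Delta_q$ |

In the first two rows, the geometry enters only through $\nu$ and $Q$. On the sphere, for instance, $Q$ may add ambient Gaussian noise and project back.

The second row is the factorised filter of Michel et al. (2014). To run it, draw a Poisson($\beta$) number of records with replacement. Each vetoes the move independently with probability $(\ell(y;z)-\ell(x;z))_+$.

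In the third row, $Q_j$ resamples block $j$ under $\nu$ given the other blocks. Thus $Q_je^{-V}$ takes the same value at $x$ and $y$.

**Noisy gradient proposals.** In the last row, $q_S$ is a proposal density with $|\log(q_S/q_{S'})|\le\Delta_q$. Let $\Omega\subset\mathbb R^d$ have positive volume and diameter $R$, let $\nu$ be uniform, and suppose $\|\nabla\ell\|\le G$. Propose the noisy gradient step $y\sim\mathcal N(x-h\nabla V_S(x),2hI)$ and reject it outside $\Omega$. Since $\|\nabla V_S-\nabla V_{S'}\|\le2\beta G/n$, expanding the Gaussian exponent gives

$$\Delta_q\le\beta G(R+h\beta G)/n.$$

On a compact submanifold of ambient diameter $R$, restrict the same Gaussian density to $\Omega$ and renormalise it. The only data-dependent factor that survives is $\exp(-\langle\nabla V_S(x),y-x\rangle/2)$ and its normaliser, so $\Delta_q\le2\beta GR/n$ for every stepsize.

## 4 Privacy Analysis

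We join the samplers of two adjacent datasets by a path and bound the score of the output law along it. Section 4.1 turns such a bound into privacy. Section 4.2 treats a change of the flux alone, and Section 4.3 treats the general case.

### 4.1 Privacy accounting through the score

For a probability measure $p$ and a bounded function $g$, define the sub-Gaussian norm

$$\|g\|_p:=\inf\bigl\{\sigma\ge0:\ \mathbb E_p\cosh(\lambda g)\le e^{\lambda^2\sigma^2/2}\ \text{ for all }\lambda\in\mathbb R\bigr\}.$$

**Lemma 2 (Sub-Gaussian calculus).**

1. If $|g|\le|g'|$, then $\|g\|_p\le\|g'\|_p$. Also $\|g\|_p\le\sup|g|$.
2. The map $g\mapsto\|g\|_p$ is homogeneous and subadditive.
3. If $p\le3\tilde p$ for a probability measure $\tilde p$, then $\|g\|_p\le\sqrt3\,\|g\|_{\tilde p}$.
4. If $u\pi$ is a probability measure with $u>0$, then $\|K^N(ug)/K^Nu\|_{(K^Nu)\pi}\le\|g\|_{u\pi}$ for every $N\ge0$.

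*Proof.* Part 1 follows from the monotonicity of $\cosh$ on $[0,\infty)$ and from $\cosh y\le e^{y^2/2}$.

Homogeneity is immediate. If $g,g'$ have norms $\sigma,\sigma'>0$, put $b=\sigma/(\sigma+\sigma')$. By convexity,

$$\cosh\lambda(g+g')\le b\cosh(\lambda g/b)+(1-b)\cosh\bigl(\lambda g'/(1-b)\bigr).$$

Each hyperbolic cosine on the right has mean at most $e^{\lambda^2(\sigma+\sigma')^2/2}$, which gives part 2.

For part 3, apply $p\le3\tilde p$ to the nonnegative function $\cosh(\lambda g)-1$, and use $3(e^y-1)\le e^{3y}-1$ for $y\ge0$.

For part 4, Jensen's inequality gives

$$(K^Nu)\cosh\bigl(\lambda K^N(ug)/K^Nu\bigr)\le K^N(u\cosh\lambda g).$$

Integrate against the invariant measure $\pi$. ∎

**Lemma 3 (From scores to GDP).** Let $(P_\theta)_{\theta\in[0,1]}$ be mutually equivalent laws. Suppose that, for every test $\chi$, the map $\theta\mapsto\mathbb E_{P_\theta}\chi$ is continuously differentiable with derivative $\mathbb E_{P_\theta}[s_\theta\chi]$. If $\|s_\theta\|_{P_\theta}\le\sigma$ for all $\theta$, then $P_0$ and $P_1$ are $2.6\sigma$-close.

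*Proof.* Put $h(\theta)=\mathbb E_{P_\theta}\chi$. If $h$ equals $0$ or $1$ somewhere, it is constant by equivalence. Otherwise fix $\theta$. Replacing $\chi$ by $1-\chi$ if necessary, assume $h\le1/2$ there. For $\lambda>0$, Jensen's inequality under the law $\chi P_\theta/h$ gives

$$e^{\lambda|h'|/h}\le\frac1h\,\mathbb E_{P_\theta}e^{\lambda|s_\theta|}\le\frac2h\,e^{\lambda^2\sigma^2/2}.$$

Optimising over $\lambda$ yields $|h'|\le\sigma h\sqrt{2\log(2/h)}$.

Write $h=\Phi(-x)$ with $x\ge0$. The Gaussian hazard rate $r(x)=\varphi(x)/\Phi(-x)$ is increasing, with $r(x)\ge x$ and $r(0)\ge0.79$. Hence

$$\log(2/h)=\log4+\int_0^xr\le\log4+r(x)^2\le3.3\,r(x)^2.$$

It follows that $|h'|\le2.6\,\sigma h\,r(x)=2.6\,\sigma\varphi(x)$. Thus $\Phi^{-1}\circ h$ is $2.6\sigma$-Lipschitz, which proves (4) in both directions. ∎

### 4.2 Response to a change of flux

Fix a reversible pair $(\pi,M)$. For a bounded symmetric function $\gamma$, let

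$$L^\gamma f(x):=\frac12\int\gamma(x,y)\bigl(f(y)-f(x)\bigr)M(x,dy).$$

This is the derivative of $K$ at $\theta=0$ when the flux is multiplied by $e^{\theta\gamma}$ and $\pi$ is held fixed. The next lemma bounds the accumulated effect of this change, uniformly in the number of steps.

**Lemma 4 (Flux response).** Let $f>0$ satisfy $\operatorname{osc}\log f\le H$, and let $|\gamma|\le\Delta$. For $N\ge0$, set

$$u_N:=K^Nf,\qquad v_N:=\sum_{t=0}^{N-1}K^{N-1-t}L^\gamma u_t,\qquad p_N:=\frac{u_N\pi}{\int f\,d\pi}.$$

Then $\|v_N/u_N\|_{p_N}\le\Delta\sqrt{2H}$.

*Proof.* Fix $\lambda\in\mathbb R$, put $a=\lambda^2\Delta^2$, and define

$$\Psi(u,v):=u^{1+a}e^{\lambda v/u},\qquad u>0,\ v\in\mathbb R.$$

We show that $\int\Psi(u_t,v_t)\,d\pi$ is non-increasing in $t$.

*Convexity.* Along a straight line in the $(u,v)$-plane, put $X=u'/u$ and $Y=(v/u)'$. Then $X'=-X^2$, and $v''=0$ gives $Y'=-2XY$. Therefore

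$$\frac{\Psi''}{\Psi}=\bigl((1+a)X+\lambda Y\bigr)^2-(1+a)X^2-2\lambda XY=aX^2+(aX+\lambda Y)^2\ge0.$$

*Gain from averaging two points.* Take two points $(u_\pm,v_\pm)$ with midpoint $(\bar u,\bar v)$. Put $\zeta=(u_+-u_-)/(u_++u_-)$ and $q_\pm=(1\pm\zeta)/2$. Then $u_\pm=2q_\pm\bar u$ and $\sum_\pm q_\pm v_\pm/u_\pm=\bar v/\bar u$. Jensen's inequality gives

$$\frac12\sum_\pm\Psi(u_\pm,v_\pm)=\bar u^{1+a}\sum_\pm q_\pm\,e^{a\log(2q_\pm)+\lambda v_\pm/u_\pm}\ge\Psi(\bar u,\bar v)\,e^{a\sum_\pm q_\pm\log(2q_\pm)}.$$

By Pinsker's inequality, $\sum_\pm q_\pm\log(2q_\pm)\ge\zeta^2/2$. Hence

$$\Psi(\bar u,\bar v)\,e^{a\zeta^2/2}\le\frac12\sum_\pm\Psi(u_\pm,v_\pm). \tag{6}$$

*One step.* Complete $M$ to the Markov kernel $\bar M(x,\cdot)=M(x,\cdot)+(1-M(x,\Omega))\delta_x$. This changes neither $L$ nor $L^\gamma$. The measure $\bar c(dx,dy)=\pi(dx)\bar M(x,dy)$ is symmetric, and both its marginals equal $\pi$.

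For a pair $(x,y)$, let $(u_-,v_-)$ and $(u_+,v_+)$ be the values of $(u_t,v_t)$ at $x$ and at $y$. The recursions $u_{t+1}=Ku_t$ and $v_{t+1}=Kv_t+L^\gamma u_t$ read

$$(u_{t+1},v_{t+1})(x)=\int\bigl(\bar u,\ \bar v+\gamma\zeta\bar u\bigr)\,\bar M(x,dy).$$

By convexity of $\Psi$,

$$\int\Psi(u_{t+1},v_{t+1})\,d\pi\le\int\Psi(\bar u,\bar v)\,e^{\lambda\gamma\zeta}\,d\bar c=\int\Psi(\bar u,\bar v)\cosh(\lambda\gamma\zeta)\,d\bar c.$$

The equality holds because exchanging $x$ and $y$ preserves $\bar c,\bar u,\bar v,\gamma$ and reverses the sign of $\zeta$. Now $\cosh(\lambda\gamma\zeta)\le e^{a\zeta^2/2}$. By (6), the last integral is at most $\int\Psi(u_t,v_t)\,d\pi$.

*Conclusion.* Since $v_0=0$ and $u_N\ge\inf f$,

$$(\inf f)^a\int u_N\,e^{\lambda v_N/u_N}d\pi\le\int f^{1+a}d\pi\le(\sup f)^a\int f\,d\pi.$$

Thus $\mathbb E_{p_N}e^{\lambda v_N/u_N}\le e^{aH}=e^{\lambda^2\Delta^2H}$ for every real $\lambda$. ∎

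Multiplying the whole flux by a constant only changes the speed of the chain. The lemma therefore also controls how fast the law moves in time.

**Corollary 5 (Regularity in time).** In the setting of Lemma 4, for every $N\ge1$,

$$\left\|\frac{LK^{N-1}f}{K^Nf}\right\|_{p_N}\le\frac{\sqrt{2H}}{N}.$$

*Proof.* Take $\gamma\equiv1$. Then $L^\gamma=L$ commutes with $K$, so $v_N=N\,LK^{N-1}f$. ∎

### 4.3 Last-iterate guarantee

Fix adjacent $S,S'$, with $w$ and $\gamma$ as in (P2). For $\theta\in[0,1]$, define

$$\pi_\theta:=e^{-\theta w}\pi_S,\qquad M_\theta(x,dy):=e^{\theta(\gamma(x,y)+w(x))}M_S(x,dy).$$

The endpoints are the samplers of $S$ and $S'$, up to null sets. Each intermediate pair is again a valid sampler:

- Hölder's inequality gives $M_\theta(x,\Omega)\le M_0(x,\Omega)^{1-\theta}M_1(x,\Omega)^\theta\le1$.
- The flux $e^{\theta\gamma}c_S$ is symmetric.
- The function $\log(dp_0/d\pi_\theta)$ is a convex combination of its values at $\theta=0$ and $\theta=1$, so its oscillation is at most $H$.

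Let $P_\theta$ be the output law of Algorithm 1 run with $M_\theta$ for $T\ge1$ steps.

**Proposition 6 (Score bound).** The family $(P_\theta)$ satisfies the hypotheses of Lemma 3 with $\sigma=11\Delta\sqrt{1+H}$.

*Proof.* Fix $\theta$ and drop it from the notation. Write $u_0=dp_0/d\pi$, $u_t=K^tu_0$ and $p_t=u_t\pi$, so that $P_\theta=p_T$. Each $u_t$ has $\operatorname{osc}\log u_t\le H$. In particular, the laws $P_\theta$ are all equivalent to $\pi_S$.

Since $w$ and $\gamma$ are bounded, $u_0$ and $K$ depend smoothly on $\theta$, in $L^\infty$ and in operator norm respectively. Their derivatives are $wu_0$ and $L^\gamma+wL$, and that of $\pi$ is $-w\pi$. By the product rule, the score $s$ satisfies

$$s\,u_T=-wu_T+K^T(wu_0)+\sum_{t=0}^{T-1}K^{T-1-t}\bigl(L^\gamma u_t+wLu_t\bigr).$$

Put $m=\lfloor T/2\rfloor$. We sum the terms containing $wLu_t$ by parts over the first half of the run, as is customary for analytic semigroups. Since $Lu_t=u_{t+1}-u_t$,

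$$K^{T-1-t}(wLu_t)=\bigl[K^{T-1-t}(wu_{t+1})-K^{T-t}(wu_t)\bigr]+LK^{T-1-t}(wu_t).$$

Over $t<m$, the brackets telescope to $K^{T-m}(wu_m)-K^T(wu_0)$. Hence $s=s_1+s_2+s_3+s_4$, where

$$s_1=\frac{K^{T-m}(wu_m)}{u_T}-w,\qquad s_2=\sum_{t=0}^{T-1}\frac{K^{T-1-t}L^\gamma u_t}{u_T},$$

$$s_3=\sum_{t=m}^{T-1}\frac{K^{T-1-t}(wLu_t)}{u_T},\qquad s_4=\sum_{t=0}^{m-1}\frac{LK^{T-1-t}(wu_t)}{u_T}.$$

*Boundary term.* We have $|K^{T-m}(wu_m)|\le\Delta u_T$, so $\|s_1\|_{p_T}\le2\Delta$.

*Flux term.* Lemma 4 gives $\|s_2\|_{p_T}\le\Delta\sqrt{2H}$.

*Late steps.* Apply Lemma 2(4) with $u=u_{t+1}$ and $g=wLu_t/u_{t+1}$, then Corollary 5. The summand of index $t$ in $s_3$ has norm at most

$$\Delta\,\bigl\|Lu_t/u_{t+1}\bigr\|_{p_{t+1}}\le\frac{\Delta\sqrt{2H}}{t+1}.$$

Since $\sum_{t=m}^{T-1}1/(t+1)\le(T-m)/(m+1)\le1$, we obtain $\|s_3\|_{p_T}\le\Delta\sqrt{2H}$.

*Early steps.* Fix $t<m$. Put $N=T-t$ and $f=(2+w/\Delta)u_t$, so that $wu_t=\Delta(f-2u_t)$. From $u_t\le f\le3u_t$ we get

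$$\operatorname{osc}\log f\le H+\log3,\qquad u_T\le K^Nf\le3u_T.$$

The law $\tilde p=(K^Nf)\pi/\int f\,d\pi$ satisfies $p_T\le3\tilde p$, because $\int f\,d\pi\le3$. Lemma 2 and Corollary 5 then give

$$\left\|\frac{LK^{N-1}f}{u_T}\right\|_{p_T}\le3\sqrt3\left\|\frac{LK^{N-1}f}{K^Nf}\right\|_{\tilde p}\le\frac{3\sqrt{6(H+\log3)}}{N}.$$

Corollary 5 applied to $u_t$ gives $\|LK^{N-1}u_t/u_T\|_{p_T}\le\sqrt{2H}/N$. Finally, $\sum_{t<m}1/(T-t)\le\log(T/(T-m))\le\log2$. Therefore

$$\|s_4\|_{p_T}\le\Delta\,(\log2)\Bigl(3\sqrt{6(H+\log3)}+2\sqrt{2H}\Bigr).$$

*Sum.* The four bounds add up to at most $\Delta\bigl(2+4.8\sqrt H+5.1\sqrt{H+\log3}\bigr)$. We have $2+4.8\sqrt H\le5.2\sqrt{1+H}$ by Cauchy–Schwarz, and $5.1\sqrt{H+\log3}\le5.4\sqrt{1+H}$. ∎

**Theorem 7 (Privacy at every time).** Under (P1)–(P3), Algorithm 1 is $\mu$-GDP for every $T\ge0$, with

$$\mu=30\,\Delta\sqrt{1+H}.$$

*Proof.* For $T=0$, the output does not depend on the data. For $T\ge1$, Proposition 6 and Lemma 3 show that the output laws on adjacent datasets are $(2.6\cdot11)\Delta\sqrt{1+H}$-close. ∎

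**Corollary 8 (Standard samplers).** Started from the prior, each lazy sampler of Table 2 is $30\Delta\sqrt{1+\beta}$-GDP after any number of steps. The Metropolis chain, its minibatch variant and the Langevin diffusion are $\mu$-GDP at every time, with

$$\mu=\frac{30\,\beta\sqrt{1+\beta}}{n}. \tag{7}$$

For the chains, this is Theorem 7 with $H=\beta$. Appendix A obtains the diffusion as a limit of such chains.

Initial laws that vanish on part of $\Omega$ are covered at the cost of an additive $\delta$.

**Corollary 9 (Warm starts).** Assume (P1) and (P2), and suppose that $p_0\le e^H\bar\pi_S$ for all $S$, where $\bar\pi_S$ is $\pi_S$ normalised. For every $T$ and $\delta\in(0,1)$, Algorithm 1 is $(\varepsilon,(2+e^\varepsilon)\delta)$-DP. Here $\varepsilon$ is given by (5) with $\mu=30\Delta\sqrt{1+H+2\Delta+\log(1/\delta)}$.

*Proof.* The proof of Theorem 7 treats one adjacent pair at a time. Fix $S,S'$ and start both chains from $(1-\delta)p_0+\delta\bar\pi_S$. Its density with respect to $\bar\pi_S$ lies in $[\delta,e^H]$. Hence (P3) holds for this pair with constant $H+\log(1/\delta)+2\Delta$, and the two outputs are $\mu$-close. Restoring $p_0$ moves each output law by at most $\delta$ in total variation. ∎

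### 4.4 Interpreting the guarantee

**Temperature at a fixed budget.** For $n\mu\ge1$, bound (7) allows $\beta$ of order $(n\mu)^{2/3}$, whatever the running time. A bound of the form $e^{O(\beta)}/n$ allows only $\beta=O(\log(n\mu))$. A failure to mix may harm the accuracy of the output, but it cannot invalidate (7).

**Generalisation.** Two $\mu$-close laws are within $\varphi(0)\mu\le0.4\mu$ in total variation. For i.i.d. records, uniform stability bounds the expected generalisation gap (Hardt et al., 2016). The gap of any $[0,1]$-valued loss along the Langevin diffusion is therefore at most $12\beta\sqrt{1+\beta}/n$ at all times. This removes the exponential factor of Li et al. (2020). In expectation, it also improves on the rate of Harel et al. (2025) when $\beta\ll\sqrt n$.

## 5 Tightness Analysis

### 5.1 Main result

An exact sample from the Gibbs measure has privacy loss $O(\beta/n)$. The extra factor $\sqrt\beta$ in (7) does occur at intermediate times.

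**Theorem 10 (Lower bound).** There are universal constants $c,\beta_0>0$ such that the following holds whenever $\beta_0\le\beta\le n$. For some smooth loss on $\mathbb R$, with values in $[0,1]$ and bounded derivatives, and for some time $t$, the output $X_t$ of (3) is not $\mu$-GDP for any $\mu<c\beta^{3/2}/n$.

By Appendix A, this diffusion is a limit of lazy chains with $\Delta=\beta/n$ and $H=\beta$. The order $\Delta\sqrt H$ in Theorem 7 is therefore optimal too.

### 5.2 Outline of the proof of Theorem 10

The loss combines a slope with small, rapid ripples. The slope carries the law across order $\sqrt\beta$ standard deviations in constant time. The ripples slow this motion, and one record changes their height by order $\beta/n$. The two runs thus differ in speed by a relative amount of order $\beta/n$, which separates them by order $\beta^{3/2}/n$ standard deviations. Appendix B gives the proof.

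### 5.3 Role of the assumptions

In each example below, $H$ is constant and the privacy loss stays bounded away from zero as $\Delta\to0$.

**Laziness.** Take two states, a uniform target and the initial law $(2/3,1/3)$. Remove the coin from Algorithm 1. Let the chain switch state with probability $1$ under $S$ and $e^{-\Delta}$ under $S'$. At even times the first law is $(2/3,1/3)$, while the second tends to $(1/2,1/2)$.

**Reversibility.** Take $N$ equally spaced angles on the circle, with spacing $\omega$. Let the chain advance one position with probability $a=1/2$ under $S$ and $a'=e^{-\Delta}/2$ under $S'$, and otherwise stay. Both chains preserve the uniform law. Start from the density $1+\frac12\cos x$.

For fixed $b$ and $T=\lfloor b/\omega\rfloor$, the Fourier multiplier $(1-a+ae^{-i\omega})^T$ tends to $e^{-iab}$ as $N\to\infty$. The two densities thus approach $1+\frac12\cos(x-ab)$ and $1+\frac12\cos(x-a'b)$. If $(a-a')b$ is half a turn, their total variation distance exceeds $0.3$.

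## 6 Conclusion

A reversible sampler with stable flux and a spread initialisation is private whether or not it has converged. For bounded losses and $\beta_0\le\beta\le n$, the worst-case privacy parameter of the Langevin diffusion is of order $\beta^{3/2}/n$. The upper bound holds on every compact manifold and, for the discrete samplers, on arbitrary domains.

The results have three limitations. Unadjusted noisy SGD at a fixed stepsize is generally not reversible and is not covered. The stopping time must be independent of the data, which excludes non-private convergence diagnostics. Finally, the lower bound uses rapidly oscillating losses, so it leaves open whether a fixed Lipschitz constant permits a smaller power of $\beta$.

## A Proof of Corollary 8 for the diffusion

We use two classical facts.

- On a complete manifold with a smooth positive weight, $C_c^\infty$ is a core for the weighted Laplacian (Bakry et al., 2014, Section 3.2). This applies to $\mathcal L=A-\nabla V_S\cdot\nabla$ on $L^2(\pi_S)$.
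- Let $(K_\tau)_{\tau\ge0}$ be a strongly continuous family of contractions with $K_0=I$. If $(K_\tau f-f)/\tau\to\mathcal Lf$ on a core of the generator $\mathcal L$, then $K_{t/N}^N\to e^{t\mathcal L}$ strongly (Chernoff, 1968).

Let $Q_h=e^{hA}$, a Markov kernel reversible for $\nu$, and put $\psi=e^{-V_S/2}$. Define

$$M_S^h(x,dy):=e^{-\beta/2}\,\frac{\psi(y)}{\psi(x)}\,Q_h(x,dy).$$

Its mass is at most one because $0\le V_S\le\beta$. Its flux is $e^{-\beta/2}\psi(x)\psi(y)\,\nu(dx)Q_h(x,dy)$. Properties (P1)–(P3) therefore hold with $\Delta=\beta/n$ and $H=\beta$, for every $h$.

Let $K_\tau$ be the lazy operator of $M_S^h$, where $\tau=he^{-\beta/2}/2$. It is a contraction on $L^2(\pi_S)$ and is strongly continuous in $\tau$. For $f\in C_c^\infty$, both $\psi$ and $\psi f$ lie in the $L^2(\nu)$-domain of $A$. Hence

$$\frac{K_\tau f-f}{\tau}=\frac{(Q_h-I)(\psi f)-f\,(Q_h-I)\psi}{h\,\psi}\ \longrightarrow\ \frac{A(\psi f)-fA\psi}{\psi}=\mathcal Lf.$$

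The convergence holds in $L^2(\nu)$, whose norm is equivalent to that of $L^2(\pi_S)$.

It follows that $K_{t/N}^Ne^{V_S}\to e^{t\mathcal L}e^{V_S}$ in $L^2(\pi_S)$. These are the densities, relative to $\pi_S$, of the chain after $N$ steps and of the diffusion at time $t$. The expectation of every test converges, for each dataset, so (4) passes to the limit. ∎

## B Proof of Theorem 10

We use periodic homogenisation in one dimension (see Pavliotis and Stuart, 2007). Let $W$ be smooth, with $W(x)=x^2/2$ outside a compact set. Let $Y$ solve $dY=-W'(Y)dt+\sqrt2\,dB$. Let $X^\rho$ solve the same equation, from the same initial law, with potential $W(x)+\alpha\cos(x/\rho)$. Then, as $\rho\to0$,

$$X^\rho_t\ \Longrightarrow\ Y_{D(\alpha)t},\qquad D(\alpha):=I(\alpha)^{-2}, \tag{8}$$

where $I(\alpha)$ is the mean of $e^{\alpha\cos y}$ over a period. The function $\log I$ is convex, and its derivative lies in $[0.4,1]$ for $\alpha\ge1$.

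**Step 1: the loss.** Assume $\beta\ge8$ and put $b=\sqrt{\beta/12}$. Fix a smooth, compactly supported $\eta:\mathbb R\to[-3,3]$ with $\eta(y)=y$ for $|y|\le2$. Set $U(x)=-b^2\eta(x/b)$. Then $|U|\le\beta/4$, and $U(x)=-bx$ for $|x|\le2b$. For records $z\in[0,1/4]$, define

$$\ell(x;z):=\frac12+\frac{U(x)}{\beta}+z\cos(x/\rho)\in[0,1].$$

Let all records of $S$ equal $1/\beta$, and let $S'$ replace one of them by $1/4$. Up to a constant, the full potential in (3) is $W(x)+\alpha\cos(x/\rho)$ with $W(x)=x^2/2+U(x)$. The amplitude is $1$ for $S$ and $\alpha'=1+(\beta/4-1)/n$ for $S'$.

Since $\beta/(8n)\le\alpha'-1\le1/4$, the speed ratio $\kappa:=D(1)/D(\alpha')$ satisfies

$$\frac{\beta}{10n}\le\log\kappa\le\frac12. \tag{9}$$

**Step 2: motion of the limit process.** Let $Z$ solve $dZ=-Z\,dt+\sqrt2\,dB$ with $Z_0=Y_0\sim\mathcal N(0,1)$, driven by the same Brownian motion as $Y$. This Gaussian process does not depend on $b$. By the Gaussian tail bound for its supremum, the event $E=\{\sup_{t\le3}|Z_t|<b/4\}$ fails with probability at most $C_1e^{-c_1b^2}$, for universal constants $C_1,c_1>0$.

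On $E$, the process $b(1-e^{-t})+Z_t$ stays in $[-2b,2b]$ up to time $3$, so it equals $Y_t$ there. Consequently $Y_{1/4}<b/2$, and $Y_t>b/2$ for all $t\in[3/2,3]$.

Put $g(t)=\Phi^{-1}(\Pr(Y_t>b/2))$, which is finite because $Y_t$ has a positive density. If $\beta_0$ is large enough, there is a universal $c_2>0$ such that

$$g(t)-g(1/4)\ge c_2\sqrt\beta\qquad\text{for all }t\in[3/2,3]. \tag{10}$$

**Step 3: choice of the time.** Let $J$ be the least integer with $\kappa^J/4\ge3/2$. By (9), $\kappa^J/4\le3$ and $J\le1+10(n/\beta)\log6\le19n/\beta$. By (10), some $j\in\{0,\dots,J-1\}$ satisfies

$$g(\kappa^{j+1}/4)-g(\kappa^j/4)\ge\frac{c_2\sqrt\beta}{J}\ge\frac{c_2\,\beta^{3/2}}{19\,n}.$$

Take $t=\kappa^{j+1}/(4D(1))$. By (8), the outputs on $S$ and $S'$ converge in law to $Y_{\kappa^{j+1}/4}$ and $Y_{\kappa^j/4}$ respectively. Neither limit has an atom at $b/2$. For $\rho$ small enough, the test $\chi=\mathbf 1\{x>b/2\}$ therefore shows that the outputs are not $\mu$-close for any $\mu<c_2\beta^{3/2}/(20n)$. ∎
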